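\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ee}{{\bf E}}
\newcommand{\pp}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\one}{{\bf 1}}

\begin{document}

\title{Reversions of the Chernoff Bound from $2k+1$ Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the moment generating function of a nonnegative random variable is known, for nonnegative arguments, to lie between two given functions. We prove that the best lower bound on a right tail obtainable from $k$ of the lower estimates and $k+1$ of the upper estimates is at least as large as the best bound obtainable from all the estimates, once the upper function is multiplied by $1+1/k$. For integer-valued variables this factor is optimal for every $k$. For variables on the whole half-line the optimal factor lies between $1+1/k^2$ and $1+1/k$.
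\end{abstract}

\maketitle

\section{Introduction}

This paper determines how much a reversion of the Chernoff bound can gain, in the worst case, by consulting more values of the moment generating function $g$.

The question comes from Theodosopoulos \cite{theo}. He tilts a distribution, applies the Chernoff bound to both tails of the tilted law, and obtains a lower bound involving three values of $g$. One of these has to be estimated from below and two from above. He improves on Bagdasarov and Ostrovskii \cite{bo} by freeing one more parameter, and it is natural to ask how long such improvements can continue. He also asks what happens when $g$ is not known precisely, and whether other functions can replace the exponentials.

Since $g$ determines the law, any limit to improvement has to refer to the accuracy with which $g$ is known. We consider nonnegative random variables with $g_-\le g\le g_+$ at nonnegative arguments, and we impose no regularity on $g_\pm$. Our main theorem says that $k$ lower and $k+1$ upper estimates, optimally placed, do at least as well as any bound that remains valid when $g_+$ is multiplied by $1+1/k$. The factor is independent of the law, the threshold and the set in which the variable takes its values. For integer-valued variables it cannot be reduced, for any $k$. One consequence is that no bound which tolerates a certain constant factor of error in $g$ can exceed the explicit formula of \cite{theo}. For finitely many estimates, the theorem also holds with totally nonnegative families in place of the exponentials.

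Lower bounds from estimates of real transforms have also been given by Odlyzko \cite{odlyzko}, Ostrovsky and Sirota \cite{os}, and Zhang and Zhou \cite{zz}. Where sharpness is established in this literature, it usually concerns the exponent of the tail for envelopes of a special shape. For example, Voss \cite{voss} finds sharp constants when the logarithms of the envelopes are powers. The Chebyshev--Markov theory \cite{ks,kn} describes the optimal bound for a given finite set of estimates, but the description involves all of them. We know of no earlier comparison between the optimal bound and bounds that use a fixed number of estimates. Closest in spirit are the constructions of Erd\H{o}s and K\H{o}v\'ari \cite{ek} and of Abakumov and Doubtsov \cite{ad}, which match suitable log-convex functions by power series up to constant factors. They are akin to the case $k=1$ with the tail left out.

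The proof combines the usual duality for moment problems with an inequality for partial sums in totally nonnegative matrices. That inequality is essentially due to Fallat and Vishwakarma \cite{fv}, who extend a result of Gantmacher and Krein. We use it to cut an extreme dual solution into short pieces, each of which is again a dual solution. The averaging over the pieces resembles the shifting strategy of Hochbaum and Maass \cite{hm}.

Section 2 contains the main theorem. Section 3 applies it to the known reversions, and Section 4 gives the extremal examples.

\section{A Limit to Reversions of the Chernoff Bound}

Fix a nonempty closed set $\X\subset[0,\infty)$, a threshold $y\ge0$, a nonempty set $T\subset[0,\infty)$, and functions $0\le g_-\le g_+<\infty$ on $T$. For a finite positive measure $\nu$ on $\X$ put $g_\nu(\xi)\doteq\int e^{\xi x}\nu(dx)$. For $U,V\subset T$ let
$$p(U,V)\doteq\inf\left\{\nu(x>y):\ g_-\le g_\nu<\infty\mbox{ on }U,\quad g_\nu\le g_+\mbox{ on }V\right\},$$
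with $\inf\emptyset=\infty$. This is the best lower bound for the tail that follows from the lower estimates on $U$ and the upper estimates on $V$. The normalization of a probability measure is expressed by $g_\pm(0)=1$, and these two estimates are counted like any others. Define
$$P_k(g_-,g_+)\doteq\sup_{|U|\le k,\ |V|\le k+1}p(U,V),\qquad P_\infty(g_-,g_+)\doteq p(T,T).$$

A matrix is {\it totally nonnegative} if all its minors are nonnegative, and {\it totally positive} if all are positive. For finite $T$, call a family $(\varphi_\xi)_{\xi\in T}$ of Borel functions on $\X$ {\it admissible} if for every finite $S\subset\X$ the matrix with rows
\begin{equation}
\left(1,\ (\varphi_\xi(x))_{\xi\in T}\right),\qquad x\in S, \label{eq:matrix}
\end{equation}
is totally nonnegative. Points and parameters are always listed in increasing order. Classical examples are $e^{\xi x}$, $x^\xi$, and $(x-\xi)_+^q$ for a positive integer $q$; see \cite{karlin}.

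\begin{theorem}
\label{main}
Let $k\ge1$, and suppose that $T$ is finite or has no largest element. Then
\begin{equation}
P_\infty\left(g_-,\left(1+\tfrac1k\right)g_+\right)\le P_k(g_-,g_+)\le P_\infty(g_-,g_+). \label{eq:main}
\end{equation}
If $T$ has no largest element and $P_k(g_-,g_+)<\infty$, some measure $\nu$ on $\X$ satisfies $g_-\le g_\nu\le(1+1/k)g_+$ on $T$ and $\nu(x>y)\le P_k(g_-,g_+)$. If $T$ is finite, (\ref{eq:main}) remains true when $e^{\xi x}$ is replaced throughout by an admissible family.
\end{theorem}

We use three standard facts about matrices \cite{fj,pinkus}.
\begin{enumerate}
\item[(F1)] (Loewner--Whitney) A nonsingular totally nonnegative matrix is a product of diagonal matrices with positive diagonal and matrices $I+we_re_s^{\top}$ with $w\ge0$ and $|r-s|=1$. Here $e_r$ is the $r$th coordinate vector.
\item[(F2)] (Whitney) Every totally nonnegative matrix is a limit of totally positive ones.
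\item[(F3)] (Fekete) A matrix is totally positive if all its minors formed from consecutive rows and consecutive columns are positive.
\end{enumerate}

Let $\epsilon=(\epsilon_1,\dots,\epsilon_n)$ be one of the two alternating sequences of signs. A vector $v$ is {\it $\epsilon$-signed} if $\epsilon_jv_j\ge0$ for all $j$. A {\it block} is a nonempty interval $J\subset\{1,\dots,n\}$ whose first element is $1$ or has sign $+$, and whose last element is $n$ or has sign $+$. The first lemma is a form of the inequalities of \cite{fv}. We include its short proof.

\begin{lemma}
\label{blocks}
Let $A=(a_{ij})$ be a nonsingular totally nonnegative $n\times n$ matrix, and suppose that $Ac$ is $\epsilon$-signed. Then $c$ is $\epsilon$-signed, and for every row $i$ and block $J$,
$$\sum_{j\in J}a_{ij}c_j\ge(Ac)_i\,\one_{i\in J}.$$
\end{lemma}
\begin{proof}
We use induction on the number of factors in (F1). For $A=I$ there is equality. Write $A=A'M$, where $M$ is the last factor, and put $c'=Mc$. Since $A'c'=Ac$, the assertion holds for $A'$ and $c'$. If $M$ is diagonal, then $c$ has the signs of $c'$ and $a_{ij}c_j=a'_{ij}c'_j$, so we are done.

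Let $M=I+we_re_s^{\top}$. Then $c_r=c'_r-wc'_s$ and the other coordinates agree. As $\epsilon_s=-\epsilon_r$, the vector $c$ is $\epsilon$-signed. With $\Delta=wa'_{ir}|c'_s|\ge0$ we have
$$a_{ir}c_r=a'_{ir}c'_r+\epsilon_r\Delta,\qquad a_{is}c_s=a'_{is}c'_s+\epsilon_s\Delta,$$
and the other terms in row $i$ are unchanged. If $J$ contains both or neither of $r,s$, the sum over $J$ is unchanged. If it contains exactly one, that index has sign $+$ by the definition of a block, and the sum increases by $\Delta$.
\end{proof}

The next lemma brings in the indicator of the tail. Its point is that only the blocks through one particular index need the indicator.

\begin{lemma}
\label{cut}
Let $S\subset\R$ be finite and nonempty, and let $a(x)\in\R^n$ be such that the rows $(1,a(x))$, $x\in S$, form a totally positive matrix. Let $c\in\R^n$ have no zero coordinate, let $\lambda\ge0$, and suppose that
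$$H(x)\doteq a(x)\cdot c+\lambda\one_{x>y}\ge0\quad\mbox{on }S.$$
Assume that $H$ has at least $n-1$ zeros in $S$, and at least $n$ if $\lambda>0$. Then the signs $\epsilon$ of $c$ alternate. Moreover there is an index $m$, with $\epsilon_m=-1$ if $\lambda>0$, such that for every block $J$,
\begin{equation}
\sum_{j\in J}a_j(x)c_j+\lambda\one_{m\in J}\one_{x>y}\ge0\quad\mbox{on }S. \label{eq:cut}
\end{equation}
\end{lemma}
\begin{proof}
For a row vector $d$ write $W_J(d)=\sum_{j\in J}d_jc_j$. A vector with at most one nonzero coordinate is signed according to some alternating sequence. If $Ac$ is such a vector in Lemma \ref{blocks}, that sequence must therefore be the sequence of signs of $c$.

Let $\lambda=0$, and let $Z$ consist of $n-1$ zeros. The rows $a(u)$, $u\in Z$, followed by $(0,\dots,0,1)$, form a nonsingular totally nonnegative matrix which maps $c$ to $c_ne_n$. By Lemma \ref{blocks}, the signs alternate and (\ref{eq:cut}) holds on $Z$. For $x\in S\setminus Z$, the rows $a(u)$, $u\in Z\cup\{x\}$, map $c$ to $H(x)$ times a coordinate vector, and Lemma \ref{blocks} gives (\ref{eq:cut}) at $x$.

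For $\lambda>0$ we take differences. If $x_1<\dots<x_q$ lie in $S$, the rows
\begin{equation}
a(x_1),\quad a(x_2)-a(x_1),\quad\dots,\quad a(x_q)-a(x_{q-1}) \label{eq:diff}
\end{equation}
form a totally positive matrix. Indeed, a minor on rows $1,\dots,i'$ equals a minor of the rows $a(x_1),\dots,a(x_{i'})$. A minor on rows $i,\dots,i'$ with $i>1$ equals the minor of the rows $(1,a(x_{i-1})),\dots,(1,a(x_{i'}))$ on the same columns together with the column of ones. So (F3) applies.

Choose zeros $u_1<\dots<u_n$. They cannot all be at most $y$, since then $c=0$. Let $m$ be the first index with $u_m>y$. Put $u_0=-\infty$, $u_{n+1}=\infty$, $a(u_0)=0$, and $d_i=a(u_i)-a(u_{i-1})$ for $1\le i\le n$. The matrix with rows $d_i$ maps $c$ to $-\lambda e_m$. By Lemma \ref{blocks}, the signs alternate, $\epsilon_m=-1$, and $W_J(d_i)\ge-\lambda\one_{i=m}\one_{m\in J}$. Summing over the rows gives
\begin{equation}
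W_J(a(u_i))\ge-\lambda\one_{m\in J}\one_{u_i>y},\qquad 0\le i\le n. \label{eq:atzeros}
\end{equation}

It remains to treat $x\in S$ with $u_{r-1}<x<u_r$, where $1\le r\le n+1$. Put $d=a(x)-a(u_{r-1})$. By (\ref{eq:diff}), the $n+1$ rows
$$d_1,\dots,d_{r-1},\ d,\ d_r-d,\ d_{r+1},\dots,d_n$$
form a totally positive matrix $D$. When $r=n+1$, the list ends with $d$. We have
$$d\cdot c=H(x)-\lambda\left(\one_{x>y}-\one_{u_{r-1}>y}\right).$$

Suppose that $d\cdot c<0$. Then $u_{r-1}\le y<x$, so $r=m$, and $d\cdot c\ge-\lambda$. Deleting the row $d_m-d$ leaves a matrix which maps $c$ to $(d\cdot c)e_m$. Lemma \ref{blocks} gives $W_J(d)\ge-\lambda\one_{m\in J}$. Adding (\ref{eq:atzeros}) for $i=m-1$ proves (\ref{eq:cut}).

Suppose that $d\cdot c\ge0$. By (\ref{eq:atzeros}) for $i=r-1$, it is enough to show that $W_J(d)\ge0$. Put $\epsilon_{n+1}=-\epsilon_n$, and note that $(d_r-d)\cdot c\le0$ when $r\le n$. If $\epsilon_r=+1$ and $r\le n$, delete the row $d_r-d$. If $\epsilon_r=-1$ and $r\ge2$, delete the row $d_{r-1}$. In both cases the remaining matrix contains the row $d$ and maps $c$ to an $\epsilon$-signed vector. Hence $W_J(d)\ge0$ by Lemma \ref{blocks}.

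The cases left are $r=n+1$ with $\epsilon_r=+1$, and $r=1$ with $\epsilon_r=-1$. In either of them all $n+1$ coordinates of $Dc$ alternate weakly in sign. But $Dc$ is orthogonal to the vector of signed maximal minors of $D$, which alternates strictly. This forces $Dc=0$ and so $c=0$. These cases therefore do not occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The second inequality in (\ref{eq:main}) is immediate. For the first, put $C=1+1/k$ and assume that $P_k=P_k(g_-,g_+)$ is finite.

Let $T$ be finite, let $(\varphi_\xi)$ be admissible, and fix $p>P_k$. For each pair with $|U|\le k$ and $|V|\le k+1$, choose a measure $\nu_{U,V}$ which satisfies the corresponding estimates and has tail at most $p$. By Richter's theorem \cite{richter}, the integrals of finitely many integrable functions can be reproduced by a finitely supported positive measure. So we may assume that all the $\nu_{U,V}$ live on one finite set $S\subset\X$. Discard the points at which every $\varphi_\xi$ vanishes. We claim that some measure $\nu$ on $S$ satisfies
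\begin{equation}
g_-\le g_\nu\le Cg_+\ \mbox{ on }T,\qquad\nu(x>y)\le p. \label{eq:goal}
\end{equation}
If $S$ is empty, then $g_-=0$ and $\nu=0$ will do, so assume otherwise.

Suppose first that (\ref{eq:matrix}) is totally positive and that (\ref{eq:goal}) has no solution on $S$. By Farkas' lemma there are $c\in\R^T$ and $\lambda\ge0$ with
\begin{gather}
H(x)\doteq\sum_\xi c_\xi\varphi_\xi(x)+\lambda\one_{x>y}\ge0\quad\mbox{on }S, \label{eq:dual}\\
\Lambda(c,\lambda)\doteq\sum_\xi\left(Cg_+(\xi)c_\xi^+-g_-(\xi)c_\xi^-\right)+\lambda p<0. \nonumber
\end{gather}
Here $c^\pm$ are the positive and negative parts. The two multipliers at each $\xi$ can be taken in this form because $g_-\le Cg_+$.

The solutions of (\ref{eq:dual}) in a fixed closed orthant, with $\lambda\ge0$, form a pointed polyhedral cone on which $\Lambda$ is linear. We may therefore assume that $(c,\lambda)$ spans an extreme ray of such a cone. Let $\xi_1<\dots<\xi_n$ be the points where $c_\xi\ne0$, and write $c_j=c_{\xi_j}$. We have $n\ge1$ because $\Lambda<0$. By extremality, the equations $H(x)=0$ that hold on $S$ determine the nonzero coordinates of $(c,\lambda)$ up to a common factor. So there are at least $n-1$ such equations, and at least $n$ if $\lambda>0$. Lemma \ref{cut} applies with $a_j=\varphi_{\xi_j}$.

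Extend $\epsilon$ to an alternating sequence on all the integers. For every integer $i$ with $\epsilon_i=+1$ put
$$J_i=\{i,\dots,i+2k\}\cap\{1,\dots,n\}.$$
Each nonempty $J_i$ is a block with at most $k$ negative and $k+1$ positive indices. Let $U$ and $V$ be the corresponding sets of points $\xi_j$. Integrating (\ref{eq:cut}) against $\nu_{U,V}$ gives
$$0\le\sum_{j\in J_i}\left(g_+(\xi_j)c_j^+-g_-(\xi_j)c_j^-\right)+\lambda p\,\one_{m\in J_i}.$$
Now sum over $i$. Every positive index is counted $k+1$ times and every negative index $k$ times. If $\lambda>0$, the index $m$ is one of the negative ones. The result is $0\le k\Lambda(c,\lambda)$, a contradiction.

If (\ref{eq:matrix}) is only totally nonnegative, approximate it using (F2), and divide each row of the approximating matrix by its first entry. Given $\eta>0$, for a close enough approximation the measures $\nu_{U,V}$ satisfy their estimates with $(g_--\eta)^+$ and $g_++\eta$ in place of $g_-$ and $g_+$. The preceding argument solves the perturbed version of (\ref{eq:goal}). The solutions stay bounded as the approximation improves, because at each point of $S$ some $\varphi_\xi$ is positive. A limit point as $\eta\to0$ solves (\ref{eq:goal}). Letting $p\downarrow P_k$ proves the theorem for finite $T$.

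Finally, let $T$ have no largest element, and fix $\xi_0\in T$. For each finite $T'\subset T$ containing $\xi_0$ and each $p>P_k$, choose $\nu_{T',p}$ satisfying (\ref{eq:goal}) on $T'$. These measures form a net, directed by increasing $T'$ and decreasing $p$, and their masses are at most $Cg_+(\xi_0)$. A subnet converges vaguely to a measure $\nu$ on $\X$. Given $\xi\in T$, take $\xi'>\xi$ in $T$. Eventually
$$\int_{x>R}e^{\xi x}\nu_{T',p}(dx)\le Cg_+(\xi')e^{-(\xi'-\xi)R}\quad\mbox{for all }R,$$
so the transforms at $\xi$ converge to $g_\nu(\xi)$. Thus $g_-\le g_\nu\le Cg_+$ on $T$. Since $\{x>y\}$ is open, $\nu(x>y)\le P_k$.
\end{proof}

In terms of random variables, the theorem reads as follows.

\begin{corollary}
\label{cor}
Let $X$ take values in $\X$ and satisfy $g_-(\xi)\le\ee e^{\xi X}\le g_+(\xi)$ on $T=[0,\xi^\ast)$, where $0<\xi^\ast\le\infty$ and $g_\pm(0)=1$. For every $k\ge1$ there is a random variable $X'$ with values in $\X$ such that
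$$\frac{k}{k+1}\,g_-(\xi)\le\ee e^{\xi X'}\le\frac{k+1}{k}\,g_+(\xi)\quad\mbox{on }T,$$
and $\pp(X'>y)\le P_k(g_-,g_+)\le\pp(X>y)$.
\end{corollary}
\begin{proof}
The last inequality holds by definition. The measure in Theorem \ref{main} has mass between $1$ and $1+1/k$. Divide it by its mass.
\end{proof}

\section{Comparison with Known Reversions}

In this section $\X=[0,\infty)$, the variable $X$ is as in Corollary \ref{cor}, $g(\xi)=\ee e^{\xi X}$, and $y>\ee X$. For $0\le s\le\xi\le r<\xi^\ast$ and $z>y$,
$$e^{\xi x}\le e^{(\xi-s)y}e^{sx}+e^{-(r-\xi)z}e^{rx}+e^{\xi z}\one_{x>y}.$$
To see this, consider $x\le y$, $x\ge z$ and $y<x<z$ in turn. Integration shows that
\begin{equation}
L\doteq\sup_{s,\xi,r,z}e^{-\xi z}\left[g_-(\xi)-g_+(s)e^{(\xi-s)y}-g_+(r)e^{-(r-\xi)z}\right]^+\le P_1(g_-,g_+). \label{eq:L}
\end{equation}

For $g_-=g_+=g$ this is the reverse Chernoff bound in the form of \cite[Lemma 1]{zz}. If also $(\log g)'$ is unbounded, with inverse $\Xi$, it is exactly the bound of \cite[Theorem 2.1]{theo}. Indeed, by Jensen's inequality the bracket can be positive only if $y<(\log g)'(\xi)<z$. We may then write $\xi=\Xi(\alpha y)$ and $z=\delta y$ with $1<\alpha<\delta$. The best choices $s=\Xi(y)$ and $r=\Xi(\delta y)$ give the quantity $L(\alpha,\delta,y)$ of that paper.

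The Paley--Zygmund inequality for $e^{\xi X}$, also used in \cite{zz}, needs a lower estimate at $\xi$ and upper estimates at $0$ and $2\xi$. So it too is dominated by $P_1$. Corollary \ref{cor} says that $P_1$ is optimal up to a factor $2$ in the estimates. At the cost of a larger factor, the same is true of the explicit formula.

\begin{theorem}
\label{explicit}
Under the assumptions of this section there is a random variable $X'\ge0$ with
$$\tfrac16\,g_-(\xi)\le\ee e^{\xi X'}\le2g_+(\xi)\quad(0\le\xi<\xi^\ast),\qquad\pp(X'>y)\le L.$$
\end{theorem}
\begin{proof}
Put $h(0)=1$ and $h=g_-/3$ elsewhere. It suffices to show that $P_1(h,g_+)\le L$. Theorem \ref{main} then gives a measure of mass between $1$ and $2$, which we normalize.

Let $U=\{\xi\}$ with $g_-(\xi)>0$, since in all other cases the zero measure will do. Enlarge $V$ to a finite set containing $\xi$ and a point to its right. Define
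$$A(x)=\min_{s\in V,\,s\le\xi}\frac{g_+(s)e^{(\xi-s)x}}{g_-(\xi)},\qquad B(x)=\min_{r\in V,\,r>\xi}\frac{g_+(r)e^{-(r-\xi)x}}{g_-(\xi)}.$$
The function $A$ is nondecreasing, and $B$ decreases continuously to $0$. An atom at $x$ of mass $\theta g_-(\xi)e^{-\xi x}$ has transform $\theta g_-(\xi)$ at $\xi$. It satisfies the upper estimates on $V$ exactly when $A(x)\ge\theta$ and $B(x)\ge\theta$.

Let $x_0=g'(\xi)/g(\xi)$. Jensen's inequality gives $g(t)\ge g(\xi)e^{(t-\xi)x_0}$, so $A(x_0)\ge1$ and $B(x_0)\ge1$. If $x_0\le y$, which includes the case $\xi=0$, take $x=x_0$ and $\theta=1$. If $x_0>y$ and $A(y)\ge1/3$, take $x=y$ and $\theta=1/3$. In both cases the tail is zero. Otherwise take $\theta=1/3$ and $x=z$, where $z>x_0$ solves $B(z)=1/3$. The tail is then
$$\tfrac13g_-(\xi)e^{-\xi z}\le g_-(\xi)e^{-\xi z}\left(1-A(y)-B(z)\right)\le L.$$
Hence $P_1(h,g_+)\le L$.
\end{proof}

In particular, a lower bound for the probability of exceeding $y$ that holds for all nonnegative variables with moment generating function between $g/6$ and $2g$ on $[0,\xi^\ast)$ cannot exceed the bound (\ref{eq:L}) computed from $g$.

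\section{Two Extremal Examples}

We now bound the factor in Theorem \ref{main} from below. Fix $k\ge1$, $T=[0,\infty)$ and $y=2k-1$. We treat two cases together:
$$\mbox{(a)}\ \ \X=\{0,1,2,\dots\},\qquad\qquad\mbox{(b)}\ \ \X=[0,\infty).$$
In both examples $k+1$ lower estimates compete for the room left by $k$ upper estimates. Any $k$ of them can be met without mass beyond $y$, but not all $k+1$.

Let $\tau$ be large. The notation $o(1)$ refers to $\tau\to\infty$ with $k$ fixed. Put $\kappa(u)\doteq e^{-\tau u(u-1)/2}$. Then $\kappa(0)=\kappa(1)=1$, while $\kappa\le e^{-\tau}$ at the other integers, and
\begin{equation}
\kappa(u-1)=e^{\tau(u-1)}\kappa(u),\qquad\kappa(u)^2=e^\tau\kappa(u-1)\kappa(u+1). \label{eq:kappa}
\end{equation}
Define numbers $b_0,\dots,b_{2k}$ as follows. In case (a) they all equal $1$. In case (b), $b_j=1$ for odd $j$, and
$$b_0=b_{2k}=\frac{k+1}{2k},\qquad b_{2j}=\tfrac12e^{\tau/2}\quad(0<j<k).$$
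We pair measures $\nu$ and $\sigma$ by the rule $b_0\,\nu(dx)=e^{-\tau x(x+1)/2}\sigma(dx)$. Then
\begin{equation}
G_j(\sigma)\doteq\int\kappa(j-x)\,\sigma(dx)=b_0\,e^{-\tau j(j-1)/2}g_\nu(j\tau),\qquad0\le j\le2k. \label{eq:G}
\end{equation}

\begin{lemma}
\label{primal}
For large $\tau$ there are finitely supported measures $\sigma_0,\dots,\sigma_k$ on $\X\cap[0,y]$, and $\sigma_\ast$ on $\X$, with the following properties. Each satisfies $G_j\le(1+o(1))b_j$ for $0\le j\le2k$. Each satisfies $G_{2j}\ge b_{2j}$ for $0\le j\le k$, except that $\sigma_i$ need not do so for $j=i$.
\end{lemma}
\begin{proof}
We choose point masses $\pi_0,\dots,\pi_k$ and $\pi'_1,\dots,\pi'_k$, and put
$$\sigma_i=\sum_{j<i}\pi_j+\sum_{j>i}\pi'_j,\qquad\sigma_\ast=\sum_{j=0}^k\pi_j.$$
A unit mass at an integer $x$ contributes $1$ to $G_x$ and $G_{x+1}$, and $o(1)$ to the others. In case (a) it is therefore enough to let $\pi_j$ and $\pi'_j$ be unit masses at $2j$ and $2j-1$.

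In case (b) let $\pi_0$, $\pi_k$ and $\pi'_k$ have mass $b_0$ and sit at $0$, $2k$ and $2k-1$ respectively. Let $0<j<k$, and fix $\ell,r>0$ with $\ell r=1/4$. By (\ref{eq:kappa}), a suitable mass at $2j-\frac12+\frac1{2\tau}\log(r/\ell)$ has
$$G_{2j-1}=\ell,\qquad G_{2j}=\tfrac12e^{\tau/2},\qquad G_{2j+1}=r,$$
and its other contributions are $O(e^{-3\tau/2})$. Put $\rho_q=(q+1)/(2q)$. Choose $r=\rho_{k-j}$ for $\pi_j$, and $\ell=\rho_j$ for $\pi'_j$.

The claims for even indices are now clear. Up to $o(1)$, an odd index receives contributions from at most two atoms, and each contribution is at most $1$. When there are two, the atoms are consecutive ones of the same kind. Since $b_0=\rho_k$, their total is $\rho_{q+1}+1/(4\rho_q)=1$ for some $q$.
\end{proof}

For $0\le j\le k$ put $E_j(x)\doteq w_j\kappa(2j-x)$. Here $w_j=1$, except that $w_j=2e^{-\tau/2}$ in case (b) when $0<j<k$. Put also $Q(x)\doteq\sum_{j=1}^k\kappa(2j-1-x)$.

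\begin{lemma}
\label{certificate}
Uniformly for $x\in\X$,
$$\sum_{j<k}E_j(x)+\one_{x\le y}E_k(x)\le(1+o(1))\,Q(x).$$
\end{lemma}
\begin{proof}
Consider case (a). If $x\le y$, then $Q(x)\ge1$ and the left side is at most $1+ke^{-\tau}$. If $x>y$, then $\kappa(2j-x)\le\kappa(2j+1-x)$ for each $j<k$.

In case (b) let $z_0=0$, $z_k=y$, and $z_j=2j-\frac12$ for $0<j<k$. By (\ref{eq:kappa}),
$$E_0(x)=e^{-\tau x}\kappa(1-x),\qquad E_k(x)=e^{-\tau(y-x)}\kappa(2k-1-x),$$
and for $0<j<k$,
$$E_j(x)\cosh(\tau(x-z_j))=\kappa(2j-1-x)+\kappa(2j+1-x).$$
So the $j$th term on the left side of the lemma is at most $Q(x)/\cosh(\tau(x-z_j))$. The points $z_j$ are at least $1$ apart, so at most one has $|x-z_j|<1/2$. The left side is therefore at most $(1+2ke^{-\tau/2})Q(x)$.
\end{proof}

\begin{theorem}
\label{sharp}
Let $1\le C<1+1/k$ in case (a), and $1\le C<1+1/k^2$ in case (b). There are functions $g_\pm$ on $[0,\infty)$ with $g_\pm(0)=1$, which enclose the moment generating function of a random variable with values in $\X$, such that
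$$P_k(g_-,g_+)=0<P_\infty(g_-,Cg_+).$$
In fact $p(U,T)=0$ whenever $|U|\le k$, so additional upper estimates do not help.
\end{theorem}
\begin{proof}
Let $\nu_0,\dots,\nu_k,\nu_\ast$ be paired with the measures of Lemma \ref{primal}. By (\ref{eq:G}), their masses are at most $1+o(1)$, and all but possibly that of $\nu_0$ are at least $1$. Divide each measure by its mass if the mass exceeds $1$.

Let $g_+$ be the pointwise maximum of their transforms. For $0\le j\le k$, let $g_-(2j\tau)$ be the least value at $2j\tau$ of the transforms other than that of $\nu_j$. Put $g_-=0$ elsewhere. Then $g_\pm(0)=1$, and $\nu_\ast$ is a probability measure whose transform lies between $g_-$ and $g_+$. A set $U$ with at most $k$ points misses some $2i\tau$ with $0\le i\le k$, and $\nu_i$ shows that $p(U,T)=0$.

Now let $g_-\le g_\nu\le Cg_+$, and let $\sigma$ be paired with $\nu$. Then $G_{2j}(\sigma)\ge(1-o(1))b_{2j}$ and $\int Q\,d\sigma\le Ck+o(1)$, uniformly in $\nu$. Integrating Lemma \ref{certificate} gives
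$$\int_{x>y}E_k\,d\sigma\ge\sum_{j=0}^kw_jb_{2j}-Ck-o(1).$$
The sum equals $k+1$ in case (a) and $k+1/k$ in case (b). In both cases it exceeds $Ck$. Fix $\tau$ so large that the right side is positive. Then $\int_{x>y}e^{2k\tau x}\nu(dx)\ge\gamma$ for some $\gamma>0$ independent of $\nu$. By the Cauchy--Schwarz inequality,
$$\nu(x>y)\ge\frac{\gamma^2}{Cg_+(4k\tau)},$$
so $P_\infty(g_-,Cg_+)>0$.
\end{proof}

The case $C=1$ explains why the loss in Theorem \ref{main} is placed in the estimates. No inequality $P_k(g_-,g_+)\ge c\,P_\infty(g_-,g_+)$ with $c>0$ holds in general.

\section{Conclusions and Open Questions}

For integer-valued nonnegative variables, Theorems \ref{main} and \ref{sharp} give the exact worst-case value of further degrees of freedom. To match, for all envelopes and thresholds, every bound that tolerates an extra factor $1+\varepsilon$ in the upper envelope, it is necessary and sufficient to allow $k=\lceil1/\varepsilon\rceil$ lower estimates. Alongside them, $k+1$ upper estimates are enough.

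On the whole half-line the factor is determined only for $k=1$, which is the case of \cite{theo}. For $k\ge2$ we have shown that it lies between $1+1/k^2$ and $1+1/k$, and we have not closed this gap. We expect the excess over $1$ to be of order $1/k^2$, because atoms that can move continuously share the upper estimates more efficiently than atoms confined to a lattice.

We have not optimized the constants in Theorem \ref{explicit}. Our argument also leaves out estimates at negative arguments, since Lemma \ref{cut} needs the constant function to come first in the family. For random vectors the ordering on which the proof rests is absent, and a different method would be needed.

\begin{thebibliography}{99}

\bibitem{ad} E. Abakumov and E. Doubtsov, {\it Moduli of holomorphic functions and logarithmically convex radial weights}, Bull. London Math. Soc. {\bf 47} (2015).

\bibitem{bo} D. R. Bagdasarov and E. I. Ostrovskii, {\it Reversion of Chebyshev's inequality}, Theory Probab. Appl. {\bf 40} (1996).

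\bibitem{ek} P. Erd\H{o}s and T. K\H{o}v\'ari, {\it On the maximum modulus of entire functions}, Acta Math. Acad. Sci. Hungar. {\bf 7} (1956).

\bibitem{fj} S. M. Fallat and C. R. Johnson, {\it Totally Nonnegative Matrices}, Princeton University Press, 2011.

\bibitem{fv} S. M. Fallat and P. K. Vishwakarma, {\it Inequalities for totally nonnegative matrices: Gantmacher--Krein, Karlin, and Laplace}, arXiv preprint, 2023.

\bibitem{hm} D. S. Hochbaum and W. Maass, {\it Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM {\bf 32} (1985).

\bibitem{karlin} S. Karlin, {\it Total Positivity}, Vol. I, Stanford University Press, 1968.

\bibitem{ks} S. Karlin and W. J. Studden, {\it Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

\bibitem{kn} M. G. Krein and A. A. Nudel'man, {\it The Markov Moment Problem and Extremal Problems}, American Mathematical Society, 1977.

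\bibitem{odlyzko} A. M. Odlyzko, {\it Explicit Tauberian estimates for functions with positive coefficients}, J. Comput. Appl. Math. {\bf 41} (1992).

\bibitem{os} E. Ostrovsky and L. Sirota, {\it Inversion of Tchebychev--Tchernov inequality}, arXiv:1711.06896.

\bibitem{pinkus} A. Pinkus, {\it Totally Positive Matrices}, Cambridge University Press, 2010.

\bibitem{richter} H. Richter, {\it Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten}, Bl. Deutsch. Ges. Versicherungsmath. {\bf 3} (1957).

\bibitem{theo} T. Theodosopoulos, {\it A reversion of the Chernoff bound}, arXiv:math/0501360.

\bibitem{voss} J. Voss, {\it Upper and lower bounds in exponential Tauberian theorems}, arXiv:0908.0642.

\bibitem{zz} A. R. Zhang and Y. Zhou, {\it On the non-asymptotic and sharp lower tail bounds of random variables}, arXiv:1810.09006.

\end{thebibliography}

\end{document}
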